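\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\al}{\alpha}
\newcommand{\be}{\beta}
\newcommand{\la}{\lambda}
\newcommand{\ep}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\pf}[1]{\medskip\noindent{\it #1:}\ }
\newcommand{\done}{\hfill$\Box$\medskip}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\begin{document}

\title{Colours that order one at a time: three first-order transitions in the two-pattern Gaussian Potts-Hopfield model at large $q$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{Introduction}

In this paper we ask how many colours take part in the ordering of the mean-field $q$-state Potts model with Gaussian Hopfield couplings. Van Enter and Schaap \cite{vES} introduced this model as a Potts version of the Ising model of \cite{BvEN}. They described its ordered states as singling out two colours with opposite order parameters, so that the chaotic pairs of Newman and Stein \cite{NS} become chaotic $q(q-1)$-tuples. Is the size of the tuples a property of the model, or does it depend on the temperature?

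For two patterns and all sufficiently large $q$ we determine the equilibrium states at every positive temperature. There are exactly three phase transitions. All are of first order, and at each of them one more colour orders (theorems \ref{main} and \ref{meta}):
\begin{center}
\begin{tabular}{cccc}
 & ordered colours & order parameter & size of the tuples\\ \hline
$\be<\be_1$ & 0 & zero & $1$\\
$\be_1<\be<\be_2$ & 1 & one vector & $q$\\
$\be_2<\be<\be_3$ & 2 & bent pair & $q(q-1)$\\
$\be>\be_3$ & 3 & equilateral triangle & $q(q-1)(q-2)$
\end{tabular}
\end{center}
In each ordered phase a large volume sees a single tuple, whose orientation is uniformly distributed. As $q\to\infty$, the ratios $\be_1/\ln q$ and $\be_3/\ln q$ converge to constants, numerically $2.47$ and $2.82$, while
\[\be_2/\be_1=1+(2+o(1))/q .\]
The one-colour phase is thus too narrow to be seen at leading order. In the two-colour phase the two vectors miss being opposite by an angle of order $(\ln q)^{-1/2}$. So tuples of the size proposed in \cite{vES} do occur, but in a bounded window of temperatures, and they consist of different states.

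Two simpler facts hold without assuming $q$ large, for any number $m\geq2$ of patterns. For $q\geq3$ the states with two opposite vectors are unstable at every positive temperature, which corrects the description in \cite{vES}. Also, the transition out of the paramagnetic phase is continuous precisely when $q\leq4$.

For comparison, the Curie-Weiss Potts model has one transition, at which one colour orders \cite{EW}. That site disorder can change the order of a Potts transition was observed in \cite{vEHP}. The selection of states by Gaussian fluctuations of the free energy is the mechanism of \cite{BvEN}; see \cite{IK} for the case of finitely many states. At zero temperature our variational problem is the propeller problem of Khot and Naor, whose solution consists of three sectors of $120$ degrees. This was proved in \cite{KN} for the plane, in \cite{HJN} for $\R^3$, and recently in \cite{O,H} for all dimensions.

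Those results concern partitions of the whole space. For $\be$ of order $\ln q$ we meet a one-parameter extension, in which a region may be left to the disordered colours in exchange for their entropy. We solve it in the plane in section \ref{ground}. Its solution is degenerate in two ways: one and two colours appear at the same parameter value, and the functional is flat to all orders in the angle between two opposite vectors. Section \ref{positive} resolves both degeneracies by working to order $1/q$.

Our threshold for $q$ is not explicit. For fixed $m\geq3$ and large $q$ we obtain the first two transitions, but not the rest of the diagram.

\section{Notations and definitions}

Let $\xi_1,\xi_2,\dots$ and $g$ be independent standard Gaussian vectors in $\R^m$, $m\geq2$. For spins $\sigma_i\in\{1,\dots,q\}$ the Hamiltonian of \cite{vES} is
\[H_N=-\frac1N\sum_{i,j=1}^N(\xi_i\cdot\xi_j)\,\delta(\sigma_i,\sigma_j)=-N\sum_{a=1}^q|z_a|^2,\qquad z_a=\frac1N\sum_{i=1}^N\xi_i\,\delta(\sigma_i,a).\]
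Its Gibbs measure is $\mu_N$. We abbreviate
\[T=\frac1{2\be},\qquad \ell=\ln q,\qquad \la=T\ell .\]
For $y=(y_1,\dots,y_q)\in(\R^m)^q$ put $\|y\|^2=\sum_a|y_a|^2$ and
\[L(y,x)=T\ln\Big(\frac1q\sum_ae^{y_a\cdot x/T}\Big),\qquad p_a(x)=\frac{e^{y_a\cdot x/T}}{\sum_be^{y_b\cdot x/T}} .\]
Let $\mu_y$ be the product measure under which $\sigma_i=a$ with probability $p_a(\xi_i)$. The Hubbard-Stratonovich transformation gives
\begin{equation}\label{HS}
\mu_N=\int\mu_y\,\nu_N(dy),\quad \nu_N(dy)\propto e^{Nf_N(y)/T}dy,\quad f_N(y)=\frac1N\sum_{i=1}^NL(y,\xi_i)-\frac{\|y\|^2}2 .
\end{equation}
By Laplace's method the pressure, normalized to vanish at $\be=0$, is
\[P(\be)=\frac1T\max f,\qquad f(y)=\E L(y,g)-\tfrac12\|y\|^2 .\]
The set $\M$ of maximizers of $f$ labels the pure equilibrium states. It is invariant under $O(m)$ and under the colour permutations $S_q$. Unless stated otherwise, an {\it orbit} is an orbit of $O(m)\times S_q$. Maximizers solve the mean-field equations
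\begin{equation}\label{MF}
y_a=\E[g\,p_a(g)] .
\end{equation}
Hence they are centred, $\sum_ay_a=0$, and $z_a\to y_a$ under $\mu_y$. Also $\|y\|^2\leq\E\max_ay_a\cdot g\leq\|y\|$, so $\|y\|\leq1$.

In the variable $v=y/T$, the function $f/T$ depends on $\be$ only through the term $-\|v\|^2/(4\be)$. Therefore the left and right derivatives of $P$ are the minimum and the maximum of $\|y\|^2$ on $\M$. Comparing maximizers $y$ at $\be$ and $y'$ at $\be'$ also gives
\begin{equation}\label{mono}
\be<\be'\quad\Longrightarrow\quad\be\|y\|\leq\be'\|y'\| .
\end{equation}

A centred $y$ has {\it type} $k\in\{0,1,2,3\}$ if, after a permutation, $y_{k+1}=\dots=y_q$ and the vectors $x_a=y_a-y_q$, $a\leq k$, have a common non-zero length. For $k=2$ we further require that they are linearly independent, and for $k=3$ that they sum to zero. Such a $y$ has $q!/(q-k)!$ distinct permutations.

Finally, $\gamma$ is the law of $g$, $\ph$ is the standard normal density, $\Psi(t)=\int_t^\infty\ph$ and $D(t)=2\int_0^t\ph$.

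\section{Ground states of the limiting functional}\label{ground}

When $q\to\infty$ at fixed $\la$ the temperature tends to zero, but a site whose spin is spread over all colours still gains $T\ln q=\la$. This leads to the functional
\[\Gamma_\la(y)=\E\,(h_y(g)-\la)_+-\tfrac12\|y\|^2,\qquad h_y(x)=\sup_a\,y_a\cdot x,\]
defined for $\la\geq0$ on square-summable sequences in $\R^m$. We ignore zero entries and the order of the entries.

\begin{lemma}\label{compact}
Suppose $\la_n\to\la$ and $\Gamma_{\la_n}(y^n)\to\sup\Gamma_\la$, with the entries of $y^n$ listed by decreasing length. Then a subsequence converges in norm to a maximizer of $\Gamma_\la$.
\end{lemma}
\pf{Proof} Since $\Gamma_\la(y)\leq\|y\|-\|y\|^2/2$, the norms are bounded and $|y^n_a|\leq C/\sqrt a$. A subsequence therefore converges to some $y$, uniformly in $a$, and the first term of $\Gamma$ converges along it. By Fatou's lemma $\Gamma_\la(y)\geq\sup\Gamma_\la$. Equality must hold, so the norms converge too.\done

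The non-zero entries of a maximizer are distinct, since a repeated entry can be deleted with a gain. Its {\it cells}
\[A_a=\{x:\ y_a\cdot x>\la,\ \ y_a\cdot x>y_b\cdot x\mbox{ for all }b\neq a\}\]
partition, up to a null set, the complement of the {\it hub} $\{h_y\leq\la\}$. We now argue as in \cite{KN}. Write $z(B)=\int_Bx\,d\gamma$. For any $y$ and any disjoint sets $B_a$,
\begin{equation}\label{dual}
\Gamma_\la(y)\geq\sum_a\Big(y_a\cdot z(B_a)-\la\gamma(B_a)-\tfrac12|y_a|^2\Big),
\end{equation}
with equality for a maximizer and its cells. Optimizing $y_a$, discarding a cell, and merging two cells show in turn that a maximizer satisfies
\begin{equation}\label{opt}
y_a=z(A_a),\qquad |y_a|^2\geq2\la\gamma(A_a),\qquad y_a\cdot y_b\leq0\quad(a\neq b).
\end{equation}
If $y_a\cdot y_b=0$, replacing the two entries by their sum gives another maximizer. Equality then holds in (\ref{dual}) for the merged cells, so for $\la>0$ the hub is unchanged.

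\subsection{One and two colours}

A single vector of length $r$ has the value
\[G_\la(r)=r\ph(t)-\la\Psi(t)-r^2/2,\qquad t=\la/r .\]
At a critical point $r>0$ we have
\[r=\ph(t),\qquad \la=t\ph(t),\qquad G_\la=\tfrac12\ph(t)\big(\ph(t)-2t\Psi(t)\big),\qquad G_\la''=t^2-1 .\]
The ratio $t\Psi(t)/\ph(t)=\int_0^\infty e^{-u-u^2/(2t^2)}du$ increases from $0$ to $1$. It equals $1/2$ at a point $t_*=0.612\dots$, familiar from optimal grouping \cite{C}. Put
\[\la_1=t_*\ph(t_*)=0.2024\dots\]
For $\la\leq\la_1$ let $\tau(\la)\in[0,t_*]$ solve $\tau\ph(\tau)=\la$, and let $r(\la)=\ph(\tau)$. For $\la>\la_1$ the only maximizer of $G_\la$ is $0$. For $\la=\la_1$ the maximizers are $0$ and $r(\la)$. For $\la<\la_1$ the only one is $r(\la)$. We call one vector of length $r(\la)$ the {\it single}, and two opposite vectors of this length the {\it pair}.

A maximum of non-negative numbers is at most their sum, so
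\begin{equation}\label{union}
\Gamma_\la(y)\leq\sum_aG_\la(|y_a|).
\end{equation}
Equality means that the half-spaces $\{y_a\cdot x>\la\}$ are disjoint. That is, there is at most one non-zero entry, or there are two with opposite directions.

\subsection{Three colours}

The truncated sector $\{(s,s'):s>t,\ |s'|<s\tan\al\}\subset\R^2$ has a first moment of length
\begin{equation}\label{zeta}
\begin{split}
\zeta(t,\al)&=\int_t^\infty s\ph(s)D(s\tan\al)\,ds\\
&=\ph(t)D(t\tan\al)+2\ph(0)\sin\al\;\Psi(t/\cos\al).
\end{split}
\end{equation}
Write $\zeta(t)=\zeta(t,\pi/3)$. Then $-\zeta'(t)=t\ph(t)D(\sqrt3t)\leq t\zeta(t)$, so $t\zeta(t)$ has a positive derivative on $[0,1)$. Moreover $\zeta(0.76)=0.2870\dots$, whence $0.76\,\zeta(0.76)>\la_1$. For $\la\leq\la_1$ let $\hat\tau(\la)\in[0,0.76)$ solve $\hat\tau\zeta(\hat\tau)=\la$, and let $\hat r(\la)=\zeta(\hat\tau)$. The {\it triangle} consists of three vectors of length $\hat r$ with sum zero. It satisfies $y_a=z(A_a)$, so it is a critical point.

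\begin{proposition}\label{limit}
There is exactly one $\la_3\in(0,\la_1)$ at which the pair and the triangle have the same value, and
\begin{equation}\label{energy}
3\hat r(\la)^2>2r(\la)^2\qquad(0<\la\leq\la_1).
\end{equation}
For $m=2$ the maximizers of $\Gamma_\la$, up to rotations, are:
\begin{center}
\begin{tabular}{ll}
$\la>\la_1$ & zero,\\
$\la=\la_1$ & zero, the single and the pair,\\
$\la_3<\la<\la_1$ & the pair,\\
$\la=\la_3$ & the pair and the triangle,\\
$0\leq\la<\la_3$ & the triangle.
\end{tabular}
\end{center}
For each $m\geq3$ there is $\delta\in(0,\la_1-\la_3)$ such that the list is valid for $\la\geq\la_1-\delta$.
\end{proposition}
Numerically $\la_3\approx0.177$. We do not use this value.

\pf{Proof} Inequality (\ref{union}) settles $\la\geq\la_1$ for all $m$. It also shows that for $\la<\la_1$ a maximizer with at most two entries is the pair. By (\ref{opt}) a non-zero entry satisfies $|y_a|\leq\ph(\la/|y_a|)$, so its length is bounded below when $\la\geq\la_1/2$. By lemma \ref{compact} the third longest entry tends to zero as $\la\uparrow\la_1$. It therefore vanishes near $\la_1$, which gives the assertion for $m\geq3$.

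Now let $m=2$, and let $y$ be a maximizer with at least three entries.

{\it Step 1: there are three entries, at obtuse angles.} By (\ref{opt}) there are three entries, or four forming a cross. Suppose that two are orthogonal. Merging once, or twice for a cross, produces a maximizer with two entries, which must be the pair. For $\la>0$ this is impossible, because the hub of the pair is a strip and the hub of $y$ contains no line. For $\la=0$ it is impossible because the pair has value $1/(2\pi)$ and the triangle has value $9/(16\pi)$. So all angles are obtuse, and in particular $h_y(x)>0$ for $x\neq0$.

{\it Step 2: each entry bisects its sector.} The sectors $\Sigma_a=\{x:h_y(x)=y_a\cdot x\}$ have openings $2\al_a$. We label them so that $\al_1\leq\al_2\leq\al_3<\pi/2$, and note that $\sum\al_a=\pi$. For every triple $y'$,
\[\Gamma_\la(y')\geq\sum_a\E[(y'_a\cdot g-\la)_+1_{\Sigma_a}(g)]-\tfrac12\|y'\|^2,\]
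with equality at $y$. So the $a$-th expectation is stationary under rotation of $y_a$. In polar coordinates its derivative is $\pm(\chi(y_a\cdot n)-\chi(y_a\cdot n'))/(2\pi)$. Here $n,n'$ are the unit vectors bounding $\Sigma_a$, and $\chi(s)=\E(s|g|-\la)_+$ is strictly increasing for $s>0$. Thus $y_a$ bisects $\Sigma_a$, and $h_y$ has a common value $d=|y_a|\cos\al_a$ on the three bounding unit vectors.

Put $\rho=\la/d$. Then $A_a$ is a truncated sector with $t_a=\la/|y_a|=\rho\cos\al_a$. By (\ref{opt}) and (\ref{zeta}),
\begin{equation}\label{angles}
d=\ph(0)\sin(2\al_a)K(\sin^2\al_a),\quad K(u)=\Psi(\rho)+\rho\ph(\rho)\int_0^1e^{\rho^2u(1-s^2)/2}ds .
\end{equation}

{\it Step 3: $t_a<0.76$.} By (\ref{opt}), $2t_a\leq|y_a|/\gamma(A_a)$. The right side is the mean of $s$ for the weight $\ph(s)D(s\tan\al_a)$ on $(t_a,\infty)$. Since $D(s)/s$ decreases, it is at most the mean for the weight $s\ph(s)$, which equals $t_a+\Psi(t_a)/\ph(t_a)$. The ratio $\Psi/\ph$ decreases and equals $0.748\dots$ at $0.76$. The claim follows. As $\cos\al_1\geq1/2$, we also get $\rho<1.52$.

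{\it Step 4: the angles are equal.} For $0\leq u\leq1$ put $\kappa=\rho^2u/2<1.16$. Jensen's inequality gives $\int_0^1s^2e^{-\kappa s^2}ds\geq\frac13e^{-3\kappa/5}>0.16$. Hence
\[0\leq(\ln K)'(u)\leq\frac{\rho^2}2\left(1-\frac{\int_0^1s^2e^{-\kappa s^2}ds}{\int_0^1e^{-\kappa s^2}ds}\right)\leq0.42\rho^2 .\]
By (\ref{angles}) and the inequality $1-1/x\leq\ln x$,
\[\frac{\sin2\al_1-\sin2\al_3}{\sin2\al_1}\leq0.42\rho^2(\sin^2\al_3-\sin^2\al_1).\]
The numerator on the left is $2\cos\al_2\sin(\al_3-\al_1)$, and the bracket on the right is $\sin\al_2\sin(\al_3-\al_1)$. If $\al_1<\al_3$ we obtain $2\cos\al_2\leq0.84\rho^2\sin\al_1\cos\al_1$. But $\al_1/2\leq\pi/2-\al_2$, so $\sin\al_1\leq2\sin(\al_1/2)\leq2\cos\al_2$. This gives the contradiction
\[1\leq0.84\rho^2\cos\al_1=0.84\,t_1^2/\cos\al_1\leq1.68\cdot0.76^2<1 .\]
Thus all $\al_a$ equal $\pi/3$, and by step 3 $y$ is the triangle.

{\it Step 5: pair against triangle.} Let $\Delta(t)=\sqrt{3/2}\,\zeta(t)-\ph(\sqrt{2/3}\,t)$. Then
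\[\Delta'(t)=t\,\ph(\sqrt{2/3}\,t)\Big(\tfrac23-\sqrt{3/2}\,e^{-t^2/6}D(\sqrt3t)\Big).\]
The last factor decreases on $[0,0.76]$, because $2\sqrt3\ph(\sqrt3t)>t/3$ there. So $\Delta$ takes its minimum over this interval at an endpoint. We have $\Delta(0)=\ph(0)(3/\sqrt8-1)>0$ and $\Delta(0.76)>0.351-0.330$, so $\Delta>0$ throughout. For $t=\sqrt{2/3}\,\hat\tau$ it follows that $t\ph(t)<\hat\tau\zeta(\hat\tau)=\la$, so $t<\tau$. Since $r=\la/\tau$ and $\hat r=\la/\hat\tau$, this is (\ref{energy}).

Let $V_2(\la)$ and $V_3(\la)$ be the values of the pair and the triangle. Both are critical points, so $V=\frac12\|y\|^2-\la\sum\gamma(A_a)$ and $V'=-\sum\gamma(A_a)$. Thus $(V/\la)'=-\|y\|^2/(2\la^2)$, and by (\ref{energy}) the function $(V_3-V_2)/\la$ strictly decreases. It is positive near $0$ by the values in step 1, and negative at $\la_1$ by (\ref{union}). Its only zero is $\la_3$.\done

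We also need the second variation. Let $x_0=0$ and $x_1,x_2,x_3\in\R^2$, with no three of these four points collinear, and let $\eta\in\R^4$. The gradient of $\E\max_{0\leq a\leq3}(x_a\cdot g+\eta_a)$ in $x_a$ is the first moment of the region where the index $a$ wins. Differentiating again gives the Hessian form
\begin{equation}\label{hess}
\sum_{0\leq a<b\leq3}\frac1{|x_a-x_b|}\int_{F_{ab}}\big((\dot x_a-\dot x_b)\cdot s\big)^2\,\frac{e^{-|s|^2/2}}{2\pi}\,ds,\qquad\dot x_0=0 .
\end{equation}
The interface $F_{ab}$ is cut out of a line by two half-planes whose boundaries are transversal to it. So (\ref{hess}) is continuous in $(x,\eta)$. It is also bounded, uniformly in $\eta$ and locally uniformly in $x$.

\begin{lemma}\label{nondeg}
For $0\leq\la\leq\la_1$ the Hessian of $\Gamma_\la$ on $(\R^2)^3$ at the triangle is negative definite on the orthogonal complement of the direction of rotation.
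\end{lemma}
\pf{Proof} Let $u_a$ and $v_a$ be the radial and tangential components of $\dot x_a$, with indices modulo $3$, and put $t=\hat\tau$. By (\ref{hess}) the Hessian is
\[\frac{C_0}4\sum_a\big(u_a-u_{a+1}+\sqrt3(v_a+v_{a+1})\big)^2-(1-C_1)|u|^2-(1-C_2)|v|^2 .\]
The three rays contribute $C_0=\ph(0)(\sqrt3\hat r)^{-1}\int_{2t}^\infty s^2\ph(s)\,ds>0$. The sides of the hub contribute $C_2\geq0$ and $C_1=t^2\ph(t)D(\sqrt3t)/\hat r\leq t^2<0.58$. The form vanishes on the rotation $u=0$, $v\equiv1$. Hence $1-C_2=3C_0$, and $C_0\leq1/3$.

The constant and the mean-zero parts of $(u,v)$ decouple. On constant $u$ the form is negative. On the mean-zero part the first term is at most $\frac34C_0(|u|+|v|)^2\leq\frac98C_0|u|^2+\frac94C_0|v|^2$. There the form is at most $-(1-\frac38-0.58)|u|^2-\frac34C_0|v|^2$.\done

\section{Positive temperatures}\label{positive}

\subsection{Any number of colours}

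\begin{proposition}
For $q\geq3$, $m\geq2$ and $\be>0$, no point $y=(x,-x,0,\dots,0)$ with $x\neq0$ is a local maximum of $f$.
\end{proposition}
\pf{Proof} Suppose $y$ is critical and put $w_{ab}=\E p_ap_b$. Gaussian integration by parts turns (\ref{MF}) into $Ty_a=\sum_bw_{ab}(y_a-y_b)$, so $T=2w_{12}+(q-2)w_{13}$. Take a unit vector $e\perp x$ and move $y_a$ in the direction $c_ae$, where $c_1=c_2=q-2$ and $c_a=-2$ otherwise. Since $w_{23}=w_{13}$, the second derivative of $f$ is
\[\frac1T\sum_{a<b}w_{ab}(c_a-c_b)^2-\sum_ac_a^2=\frac{4q(q-2)}T(w_{13}-w_{12}).\]
With $X=x\cdot g/T$ we have $w_{13}-w_{12}=\E[(\cosh X-1)/(q-2+2\cosh X)^2]>0$.\done

\begin{proposition}
Let $m\geq2$ and $\be_c=\sup\{\be:P(\be)=0\}$. For $2\leq q\leq4$ we have $\be_c=q/2$, and the maximizers tend to zero as $\be\downarrow\be_c$. For $q\geq5$ we have $0<\be_c<q/2$, and $P'$ jumps at $\be_c$.
\end{proposition}
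\pf{Proof} The function $f$ is concave for $T\geq1$, so $\be_c>0$. For centred $y$ put $s_a=y_a\cdot g/T$, $V=\frac1q\sum s_a^2$ and $S=q^{-2}\sum_{a,b}e^{s_a-s_b}$. The symmetry $g\to-g$ gives
\[\frac fT=\frac12\E\Big[\ln S-\frac q{2\be}V\Big],\qquad \ln S=V+\frac1{12}\Big(\frac1q\sum_as_a^4-3V^2\Big)+O(|s|^6).\]
So $0$ is a non-degenerate local maximum for $\be<q/2$, and is not a local maximum for $\be>q/2$.

For $s$ proportional to $(q-1,-1,\dots,-1)$ the quartic bracket equals $V^2(q^2-6q+6)/(q-1)$. If $q\geq5$ this is positive, so $P(q/2)>0$ and $\be_c<q/2$. The maximizers then stay away from $0$ as $\be\downarrow\be_c$, and $P'$ jumps.

For $q\leq4$ it suffices to prove $S<e^V$ for $s\neq0$, since then $\M=\{0\}$ for $\be\leq q/2$. For $q=2$ this is $\cosh^2u<e^{u^2}$. For $q=4$ write $s_a=\pm u_1\pm u_2\pm u_3$, the signs having product $+1$. Then $V=\sum u_i^2$ and $S=\prod\cosh^2u_i-\prod\sinh^2u_i<e^V$. For $q=3$ the three differences $d_i$ of the $s_a$ satisfy $\sum d_i^2=9V$ and $d_i^2\leq6V$. Hence
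\[S=\frac13+\frac29\sum_i\cosh d_i\leq1+\sum_{j\geq1}\frac{2\cdot6^{j-1}}{(2j)!}V^j<e^V .\]
\done

\subsection{Many colours}

\begin{theorem}\label{main}
Let $m=2$. For every sufficiently large $q$ there are numbers $0=\be_0<\be_1<\be_2<\be_3<\be_4=\infty$ with the following properties.
\begin{enumerate}
\item[(i)] For $\be_k<\be<\be_{k+1}$ the set $\M$ is one orbit, of type $k$. For $\be=\be_k$, $k=1,2,3$, it consists of two orbits, of types $k-1$ and $k$.
\item[(ii)] The pressure is real analytic except at $\be_1,\be_2,\be_3$, where its derivative jumps.
\item[(iii)] As $q\to\infty$,
\[\be_1\sim\frac{\ln q}{2\la_1},\qquad\be_2-\be_1\sim\frac{\ln q}{\la_1q},\qquad\be_3\sim\frac{\ln q}{2\la_3}.\]
\item[(iv)] In a maximizer of type $2$ the angle between $x_1$ and $x_2$ is $\pi-\theta$, where $\theta\sim\tau(\la)\sqrt{2/\ln q}$ uniformly in $\be\in[\be_2,\be_3]$. Here $\tau(\la)$ is the root of $\tau\ph(\tau)=\la$ in $(0,1)$.
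\end{enumerate}
For fixed $m\geq3$ and large $q$, statements (i), (ii) and (iv) hold in the range $\la\geq\la_1-\delta$ of proposition \ref{limit}, with the same $\be_1$ and $\be_2$.
\end{theorem}

The proof rests on three lemmas. Let $I=[0,1]$ if $m=2$, and $I=[\la_1-\delta,1]$ if $m\geq3$. The lemmas concern an arbitrary sequence of parameters $(q,\be)$ with
\[q\to\infty,\qquad\la\to\bar\la\in I .\]
Thus $T\to0$, and $T$ is of order $1/\ell$ if $\bar\la>0$.

\begin{lemma}\label{reduce}
Take $y\in\M$, listed by decreasing length and padded with zeros. Along a subsequence, $y$ converges in norm to a maximizer of $\Gamma_{\bar\la}$. If the limit has $k$ non-zero entries, then eventually $y_{k+1}=\dots=y_q$.
\end{lemma}

At a centred point with $y_{k+1}=\dots=y_q$, the value of $f$ in terms of $x_a=y_a-y_q$ is
\[F_k(x)=T\,\E\ln\frac{q-k+\sum_{a\leq k}e^{x_a\cdot g/T}}q-\frac12\sum_{a\leq k}|x_a|^2+\frac1{2q}\Big|\sum_{a\leq k}x_a\Big|^2 .\]
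We regard $F_1$ as a function of the length of $x_1$.

\begin{lemma}\label{smooth}
The function $F_1$ converges to $G_{\bar\la}$ in $C^2$ on compact subsets of $(0,\infty)$. If $m=2$ and $\bar\la\leq\la_1$, the $O(2)$-orbit of the triangle has a neighbourhood which eventually contains at most one $O(2)$-orbit of critical points of $F_3$. These points are equilateral triangles centred at $0$, and are non-degenerate up to rotation.
\end{lemma}

For $0<\bar\la\leq\la_1$ put $\bar r=r(\bar\la)$, and fix a compact interval $J\subset(0,\infty)$ around $\bar r$ on which $G''_{\bar\la}<0$. Let $M_1$ be the maximum of $F_1$ on $J$. Let $M_2$ be the maximum of $F_2$ subject to $|x_1|,|x_2|\in J$ and $x_1\cdot x_2\leq0$.

\begin{lemma}\label{bent}
Let $0<\bar\la\leq\la_1$. Eventually $M_2$ is attained on exactly one $O(m)$-orbit. There $|x_1|=|x_2|$, and the angle between the two vectors is $\pi-\theta$ with $\theta\sim\tau(\bar\la)\sqrt{2/\ell}$. Moreover
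\begin{equation}\label{split}
M_2=2M_1-(\bar r^2+o(1))/q .
\end{equation}
\end{lemma}

\pf{Proof of lemma \ref{reduce}} At most $\ep^{-2}$ entries of $y$ are longer than $\ep$. Splitting the sum over colours accordingly gives
\[L(y,x)\leq(h_y(x)-\la)_++\ep|x|+T\ln(1+\ep^{-2}).\]
So $f(y)\leq\Gamma_\la(y)+o(1)$. A maximizer $y^*$ of $\Gamma_{\bar\la}$ has at most three non-zero entries. Hence $L(y^*,x)\geq(h_{y^*}(x)-\la)_++T\ln(1-3/q)$, and $f(y)\geq f(y^*)\geq\max\Gamma_{\bar\la}-o(1)$. Lemma \ref{compact} gives the convergence.

Let $\bar p=\max_{a>k}p_a$. For $a,b>k$ we have $|p_a(x)-p_b(x)|\leq\bar p(x)|x||y_a-y_b|/T$. By (\ref{MF}),
\[|y_a-y_b|\leq T^{-1}\E[|g|^2\bar p(g)]\;|y_a-y_b| .\]
It remains to show that the expectation is $o(T)$. Put $\ep=|y_{k+1}|$, which tends to zero.

If $k=3$, then $m=2$ and eventually $h_y(x)-\ep|x|\geq c|x|$ for a fixed $c>0$. So $\bar p(x)\leq e^{-c|x|/T}$ and the expectation is $O(T^4)$.

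If $k\leq2$, then $\bar\la>0$. Since $y$ is centred, the denominator of $p_a$ is at least $q$, and
\[\bar p(x)\leq\min\big(1,e^{(\ep|x|-\la)/T}\big)\leq q^{-1/2}+(2\ep|x|/\la)^2 .\]
Now (\ref{MF}) gives $\ep\leq C(q^{-1/2}+\ep^2)$, so $\ep=O(q^{-1/2})$. The expectation is therefore $O(q^{-1/2})=o(T)$.\done

\pf{Proof of lemma \ref{smooth}} We use the standard identity $\ln\sum e^{s_a}=\E\max(s_a+U_a)$, where the $U_a$ are independent Gumbel variables shifted to have mean zero. It expresses the first term of $F_k$ as
\[\E\max\big(T\ln(q-k)+TU_0,\ x_1\cdot g+TU_1,\dots,x_k\cdot g+TU_k\big)-\la .\]
The offsets converge almost surely to $(\bar\la,0,\dots,0)$. Since (\ref{hess}) is continuous and bounded, dominated convergence gives $F_3\to\Gamma_{\bar\la}$ in $C^2$ near the triangle. The same argument, with one interface, applies to $F_1$.

Every point near the $O(2)$-orbit of the triangle can be moved by $O(2)$ into a small ball, centred at the triangle, in the affine hyperplane orthogonal to the direction of rotation. By lemma \ref{nondeg} we can fix the ball so that the Hessian of $F_3$ on it is eventually negative definite. It then contains at most one critical point. The six symmetries of the triangle, each combined with the compensating permutation, preserve both the ball and $F_3$. They therefore fix that critical point, which makes it a multiple of the triangle.\done

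\pf{Proof of lemma \ref{bent}} Put $r_i=|x_i|$, $c=x_1\cdot x_2$, $X_i=x_i\cdot g/T$ and $Z=q-2+e^{X_1}+e^{X_2}$. We start from the exact identity
\[F_2=F_1(r_1)+F_1(r_2)+\frac cq-T\,\E\,j(X_1,X_2),\]
\[j=\ln\frac{(q-1+e^{X_1})(q-1+e^{X_2})}{qZ}=\ln\Big(1+\frac{(e^{X_1}-1)(e^{X_2}-1)}{qZ}\Big).\]

{\it Step 1: the lengths.} By lemma \ref{smooth}, $F_1''$ is eventually bounded above on $J$ by a negative constant, and $M_1$ is attained at a unique point $r_q\to\bar r$. We always have $j\geq\ln(1-1/q)$, and for opposite vectors $j\leq0$. Hence
\begin{equation}\label{sandwich}
M_2\geq2M_1-\frac{r_q^2}q,\qquad F_2\leq F_1(r_1)+F_1(r_2)+\frac cq+\frac T{q-1}.
\end{equation}
So $M_2$ can be attained only where $r_i-r_q=O(q^{-1/2})$. From now on $(r_1,r_2)$ lies in the square $|r_i-r_q|\leq q^{-1/3}$, and all estimates are uniform on it.

{\it Step 2: the angle.} Write $c=r_1r_2(2s-1)$, where $s=\sin^2(\theta/2)\in[0,\frac12]$. Put $R_i=r_i/T$. Then $R_i\sim\ell/\tau(\bar\la)$ and $R_1-R_2\to0$. With independent standard normal variables $g_1,g_2$ we may take
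\[X_1=R_1(\sqrt s\,g_1+\sqrt{1-s}\,g_2),\qquad X_2=R_2(\sqrt s\,g_1-\sqrt{1-s}\,g_2).\]
Gaussian integration by parts gives
\begin{equation}\label{dc}
\partial_cF_2=\frac1q-\frac wT,\qquad w=\E\,\omega,\qquad\omega=\partial_1\partial_2j=\frac{e^{X_1+X_2}}{Z^2}\leq1 .
\end{equation}
Let $\kappa=sR_1R_2/\ell$. The variance of $X_1+X_2$ is $(R_1-R_2)^2+4\kappa\ell$, and $Z\geq q-2$. So
\[w\leq(1+o(1))\,q^{2\kappa-2}.\]
On the event $(X_1,X_2)\in[\ell,\ell+1]^2$ we have $\omega\geq(1+2e)^{-2}$, $g_1^2=(1+o(1))\ell/\kappa$ and $g_2=o(1)$. Bounding the density of $(X_1,X_2)$ there from below, we get
\[w\geq C^{-1}\ell^{-2}\,q^{-(1+o(1))/(2\kappa)} .\]
For any fixed $\ep>0$ the derivative (\ref{dc}) is thus eventually positive when $\kappa\leq\frac12-\ep$, and negative when $\kappa\geq\frac12+\ep$. So it has a zero, and at every zero
\begin{equation}\label{root}
w=T/q,\qquad\kappa=\tfrac12+o(1),\qquad s\sim\tau(\bar\la)^2/(2\ell).
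\end{equation}

{\it Step 3: the zero is unique.} Differentiating the Gaussian density gives
\[\partial_sw=\E\Big[\omega\Big(\frac{g_1^2-1}{2s}-\frac{g_2^2-1}{2(1-s)}\Big)\Big].\]
Assume (\ref{root}). Then $\E[\omega g_2^2]\leq4\ell w+\E[g_2^2;\,g_2^2>4\ell]\leq5\ell w$. On the event $g_1^2\leq\ell/8$ we have $X_1+X_2\leq(\frac12+o(1))\ell+|R_1-R_2||g_2|$. This event therefore contributes at most $q^{-3/2+o(1)}=o(w)$ to $w$, and so $\E[\omega(g_1^2-1)]\geq\ell w/9$. As $s$ is of order $1/\ell$, eventually $\partial_sw\geq w$. Hence
\begin{equation}\label{cc}
\partial_c^2F_2=-\frac{\partial_sw}{2Tr_1r_2}\leq-w<0
\end{equation}
at every zero of (\ref{dc}). There is consequently only one zero $c(r_1,r_2)$. It depends smoothly on the lengths and maximizes $F_2$ for given lengths.

{\it Step 4: the lengths are equal.} We estimate the Hessian of $F_2$ in the variables $(r_1,r_2,c)$ at $c=c(r_1,r_2)$. By Gaussian integration by parts, each derivative of $\E j$ in these variables costs a factor $O(T^{-2})=O(\ell^2)$ and at most two derivatives of $j$.

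All derivatives of $\omega$ are $O(\omega)$. For the pure derivatives of $j$, put $p=e^{X_1}/Z$ and $\tilde p=e^{X_1}/(q-1+e^{X_1})$. Both solve $\partial_1u=u(1-u)$, and
\[\partial_1j=\tilde p-p=\tilde p\,(e^{X_2}-1)/Z .\]
So $\partial_1^nj=O(|\tilde p-p|)$ for each $n\geq1$. This is bounded, and it is $O(q^{-1/2})$ unless both $X_i$ exceed $\ell/2$. That event forces $g_1^2\geq(\frac12+o(1))\ell$, so it has probability at most $q^{-1/4+o(1)}$. The same holds for $\partial_2^nj$.

The $(r_1,r_2)$-block of the Hessian is therefore $G''_{\bar\la}(\bar r)\,\mathrm{Id}+o(1)$, and $\partial_{r_i}\partial_cF_2=O(\ell^3w)$. By (\ref{cc}), eliminating $c$ changes the block by $O(\ell^6w)=o(1)$. Thus $F_2(r_1,r_2,c(r_1,r_2))$ has a negative definite Hessian on the square. It is symmetric, so its unique maximizer has $r_1=r_2$.

The formula for $\theta$ follows from (\ref{root}). Since $c\to-\bar r^2$ and $T\to0$, (\ref{split}) follows from (\ref{sandwich}).\done

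\pf{Proof of theorem \ref{main}} Apply the three lemmas and proposition \ref{limit} along subsequences. They show that for large $q$, and all $\be$ with $\la\in I$, every maximizer has a type $k\leq3$, and that two maximizers of the same type lie in the same orbit. Moreover, limits of maximizers of type $k$ are maximizers of $\Gamma_{\bar\la}$ with $k$ entries. At $\la=1$ we have $\M=\{0\}$, and by (\ref{mono}) the same holds for $\la>1$.

We claim that for large $q$ the type cannot decrease as $\be$ increases. Otherwise there are sequences $\be<\be'$ with maximizers of types $k>k'$. Pass to limits $\bar\la\geq\bar\la'$. By proposition \ref{limit} they must coincide and equal $\la_1$ or $\la_3$, so $\be'/\be\to1$. Then (\ref{mono}) contradicts the inequalities $0<r^2<2r^2<3\hat r^2$ between the squared norms of the limits.

The type of a maximizer is the number of its entries longer than $0.1$, and no entry has a length close to $0.1$. So the set of $\be$ at which a given type occurs is closed. By the claim, those of these sets that are non-empty are consecutive intervals. Let $\be_1$ be the last point of type $0$, and let $\be_2$ and (for $m=2$) $\be_3$ be the first points of types $2$ and $3$. Proposition \ref{limit} shows that they exist, and that
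\[\be_1\leq\be_2,\qquad\be_1\sim\be_2\sim\ell/(2\la_1),\qquad\be_3\sim\ell/(2\la_3).\]

Now apply lemma \ref{bent} at $\be=\be_2$, where $\bar\la=\la_1$. There $\max f=M_2\geq M_1$, so (\ref{split}) gives $M_1\geq(\bar r^2+o(1))/q>0$. Thus $0$ is not a maximizer at $\be_2$. It follows that $\be_1<\be_2$, and that type $1$ occupies exactly $[\be_1,\be_2]$. This proves (i), and (iv) follows from lemma \ref{bent}.

At $\be_2$ we now know that $M_1=M_2$. So (\ref{split}) gives $P(\be_2)=2\be_2(\bar r^2+o(1))/q$. Also $P(\be_1)=0$, and $P'=\|y\|^2=\bar r^2+o(1)$ uniformly on $(\be_1,\be_2)$. Hence $\be_2-\be_1\sim2\be_2/q$, which completes (iii).

The jumps of $P'$ at $\be_1$ and $\be_2$ both tend to $r(\la_1)^2$. The jump at $\be_3$ tends to $3\hat r(\la_3)^2-2r(\la_3)^2>0$. Inside an ordered phase the maximizer depends continuously on $\be$. It is a non-degenerate critical point in one length for types $1$ and $3$, and in $(r_1,r_2,c)$ for type $2$. These parameters and $T$ enter the expectation only through a non-degenerate Gaussian density, so $F_k$ is real analytic in them. The analytic implicit function theorem gives (ii).

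For $m\geq3$ the maximizers in the stated range span at most a plane. They are therefore the maximizers for $m=2$, up to $O(m)$.\done

\appendix
\section{Stochastic symmetry breaking}

Here we pass from $\M$ to the finite-volume Gibbs measures. As in \cite{BvEN}, fluctuations of order $\sqrt N$ select among the maximizers. Write $\bar\mu_y=\frac1{q!}\sum_{\pi\in S_q}\mu_{\pi y}$, and extend $\mu_N$ to all sites by (\ref{HS}).

\begin{theorem}\label{meta}
For all $q,m\geq2$ and $\be>0$ there is a random point $Y\in\M$, independent of $\xi$ and with an $O(m)\times S_q$-invariant law, such that
\[(\xi,\mu_N)\stackrel{\mathcal D}{\longrightarrow}(\xi,\bar\mu_Y).\]
Thus the Aizenman-Wehr metastate is the law of $\bar\mu_Y$ for fixed $\xi$. In the phase $\be_k<\be<\be_{k+1}$ of theorem \ref{main}, $Y$ is uniform on one orbit, and $\bar\mu_Y$ is an equal mixture of $q!/(q-k)!$ pure states.
\end{theorem}

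\pf{Proof} Let $\mathcal B$ be the ball $\|y\|\leq4\sqrt m$ and put $W_N=\sqrt N(f_N-f)$. We have $L(0,x)=0$ and $|L(y,x)-L(y',x)|\leq|x|\,\|y-y'\|$. A family of square-integrable functions that is Lipschitz in a bounded finite-dimensional parameter, with a square-integrable constant, satisfies the uniform central limit theorem \cite[Example 19.7]{vdV}. So $W_N$ converges in law in $C(\mathcal B)$ to a centred Gaussian process $W$ with the covariance of $L(\cdot,g)$. Finitely many $\xi_i$ do not affect the limit. The convergence therefore holds jointly with $\xi$, and $W$ is independent of $\xi$.

The process $W$ is invariant under $S_q$, and its law is invariant under $O(m)$. If $W(y)-W(y')$ has variance zero, then $L(y,\cdot)-L(y',\cdot)$ is constant, hence zero. By linear independence of exponentials, $y'$ is then a permutation of $y$. A continuous Gaussian process on a compact metric space, whose increments between distinct points have positive variance, almost surely has a unique maximizer \cite[Lemma 2.6]{KP}. We apply this on $\M/S_q$, and let $Y$ be a uniformly chosen representative of the maximizer.

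Put $a_N=\frac1N\sum_{i\leq N}|\xi_i|$, which tends to $\E|g|<\sqrt m$. By Skorokhod's representation we may assume that $(\xi,W_N,a_N)$ converges almost surely. For large $N$ we then have $f_N(y)\leq-\|y\|^2/4$ outside $\mathcal B$, and $f_N$ is $5\sqrt m$-Lipschitz on $\mathcal B$.

Let $U$ be an open neighbourhood of $S_qY$. By compactness there are $\ep>0$ and an open set $U'\supset\M$ such that $W\leq W(Y)-2\ep$ on $U'\setminus U$. On $\mathcal B\setminus U'$ the function $f$ stays a fixed amount below its maximum. Hence eventually
\[f_N\leq f_N(Y)-\ep/\sqrt N\qquad\mbox{on }\mathcal B\setminus U .\]
On the ball of radius $1/N$ around $Y$ we have $f_N\geq f_N(Y)-C/N$, and $f_N(Y)\to\max f\geq0$. So $\nu_N(U^c)\leq CN^{mq}e^{-\ep\sqrt N/T}\to0$. Since $\nu_N$ is exactly invariant under $S_q$, it converges to the uniform measure on $S_qY$. Formula (\ref{HS}) concludes the proof.\done

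\begin{thebibliography}{mmmm}
\bibitem[BvEN]{BvEN} A. Bovier, A.C.D. van Enter and B. Niederhauser, {\em Stochastic symmetry-breaking in a Gaussian Hopfield model}, J. Stat. Phys. {\bf 95}, 181--213 (1999).
\bibitem[C]{C} D.R. Cox, {\em Note on grouping}, J. Amer. Statist. Assoc. {\bf 52}, 543--547 (1957).
\bibitem[EW]{EW} R.S. Ellis and K. Wang, {\em Limit theorems for the empirical vector of the Curie-Weiss-Potts model}, Stoch. Proc. Appl. {\bf 35}, 59--79 (1990).
\bibitem[vEHP]{vEHP} A.C.D. van Enter, J.L. van Hemmen and C. Pospiech, {\em Mean-field theory of random-site $q$-state Potts models}, J. Phys. A {\bf 21}, 791--801 (1988).
\bibitem[vES]{vES} A.C.D. van Enter and H.G. Schaap, {\em Infinitely many states and stochastic symmetry in a Gaussian Potts-Hopfield model}, cond-mat/0112025 (2001).
\bibitem[H]{H} S. Heilman, {\em On the propeller conjecture}, arXiv:2610.32158 (2026).
\bibitem[HJN]{HJN} S. Heilman, A. Jagannath and A. Naor, {\em Solution of the propeller conjecture in $\R^3$}, Discrete Comput. Geom. {\bf 50}, 263--305 (2013).
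\bibitem[IK]{IK} G. Iacobelli and C. K\"ulske, {\em Metastates in finite-type mean-field models: visibility, invisibility, and random restoration of symmetry}, arXiv:1003.4417 (2010).
\bibitem[KN]{KN} S. Khot and A. Naor, {\em Approximate kernel clustering}, Mathematika {\bf 55}, 129--165 (2009).
\bibitem[KP]{KP} J. Kim and D. Pollard, {\em Cube root asymptotics}, Ann. Statist. {\bf 18}, 191--219 (1990).
\bibitem[NS]{NS} C.M. Newman and D.L. Stein, {\em The metastate approach to thermodynamic chaos}, cond-mat/9612097 (1996).
\bibitem[O]{O} OpenAI, {\em The Gaussian propeller bound in every dimension}, preprint, github.com/openai/math (2026).
\bibitem[vdV]{vdV} A.W. van der Vaart, {\em Asymptotic Statistics}, Cambridge University Press (1998).
\end{thebibliography}
\end{document}
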